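# Learning a Focally Sparse Network without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network is focally sparse if it differs from a known, possibly dense, weight matrix by a few unknown links per unit. Existing estimators of such networks rely on instruments. We show that instruments are unnecessary. A single covariance matrix of the outcomes identifies the unknown links, their directions, unit-specific network effects and a sparse precision matrix of the shocks, even with feedback loops and Gaussian data. For every directed graph with generic weights, we determine up to a constant factor how many errors per unit can be corrected. The answer is an expansion number of the graph. For a broad class of random weight matrices, we give a polynomial-time estimator that is consistent uniformly over the misspecification, with possibly far fewer periods than units. Under a delocalization condition its rate is minimax optimal up to a logarithmic factor.

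*Keywords:* identification, misspecified network, simultaneous equations, covariance restrictions, minimax rate.

## 1 Introduction

Studies of spillovers usually start from a recorded network, such as cross-holdings or credit exposures, which is informative but partly wrong. Chernozhukov, Huang and Wang (2021) formalize this as

$$y_t=\rho Wy_t+\Delta y_t+\varepsilon_t,\qquad y_t\in\mathbb R^p,\quad t=1,\dots,n,$$

where $W$ is known and $\Delta$ is sparse. Their method needs at least as many instrumental moments as parameters, a sparse singular value condition on the instruments, and one link known to be correct. In their application the instruments are lagged stock returns, which have no power if returns are unpredictable. We ask whether the network can be learned from the contemporaneous outcomes alone, and find that the misspecified matrix $W$ supplies the missing information.

Most work on unknown or mismeasured networks uses outside variation. Lam and Souza (2020) add a sparse adjustment to expert weight matrices and use instrument-like variables. De Paula, Rasul and Souza (2025) identify the network from responses to exogenous covariates. The recent methods of Li, de Paula and Wang (2026) and Juodis, Kapetanios and Sarafidis (2026) also use instruments.

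Covariance restrictions identify network effects when the network is known (Lee, 2004; Graham, 2008; Rose, 2017). They can identify structural systems when the locations of the zeros are known (Rubio-Ramírez, Waggoner and Zha, 2010; Drton, Foygel and Sullivant, 2011). An unrestricted network is determined only up to a rotation. Remedies include symmetry (Bhattacharjee and Jensen-Butler, 2013), acyclicity with equal variances (Peters and Bühlmann, 2014), volatility regimes (Rigobon, 2003) and non-Gaussianity (Lanne, Meitz and Saikkonen, 2017). For sparse cyclic models, Han, Rajan and Leus (2026) search over rotations by nonconvex optimization. Khorasani et al. (2026) recover an equivalence class, assuming that a score is globally minimized. We know of no earlier result that identifies every sparse correction of a known network from a covariance matrix.

This paper has three main results.

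First, let $s^*$ be the largest $m$ such that every set $J$ of at most $m$ units has at least $m|J|$ neighbors in the recorded graph. For generic weights, all misspecifications with $s$ errors per unit are identified if $s\lesssim s^*$. For all weights, identification fails if $s\gtrsim s^*$ (Theorem 3.1). The errors may have any size and may depend on $W$. The shocks may be correlated along an unknown graph of bounded degree.

Second, we give a polynomial-time estimator. Its mean squared error per unit is of order $k\log p/(n\tau^2)$, where $k$ measures sparsity and $\tau$ is the smallest row norm of $W$ (Theorem 3.2). This requires a delocalization condition, without which we obtain a weaker bound. Third, the factor $\tau^{-2}$ cannot be avoided by any estimator when the row norms are comparable (Theorem 3.3).

Several tools are borrowed. The identification proof counts dimensions, as in phase retrieval (Balan, Casazza and Edidin, 2006). The loss is score matching (Hyvärinen, 2005; Zhang and Zou, 2014). Our reformulation resembles the sketching problem of Dasarathy et al. (2015), who recover a fixed sparse matrix from a designed sketch. We need a bound that is uniform over sparse matrices and holds for a design we cannot choose. The algorithm combines greedy selection (Shalev-Shwartz, Srebro and Zhang, 2010) with multiplicative weights for packing constraints (Azar and Gamzu, 2012).

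We write $|A|_2$, $|A|_F$ and $|A|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. Also $|A|_{1,1}=\sum|A_{ab}|$ and $\langle A,B\rangle=\operatorname{tr}A^\top B$. A matrix or a set of index pairs is *$m$-sparse* if it has at most $m$ nonzero entries, or elements, in each row and each column. The matrix $A_{\mathcal S}$ agrees with $A$ on $\mathcal S$ and is zero elsewhere. A constant $K\ge2$ is fixed throughout, and $c,C>0$ depend only on $K$. In hypotheses, $c$ is sufficiently small.

Section 2 sets out the model and the estimator. Section 3 contains the theorems and their proofs. The Appendix states the cited inequalities and proves a covering bound.

## 2 Model and Estimation

### 2.1 Simple example

Let $\operatorname{Var}\varepsilon_t=I$, and let there be one latent link, $\Delta=\delta e_1e_2^\top$. Write $w_j^\top$ for row $j$ of $W$. The precision matrix of $y_t$ is

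$$(I-\rho W)^\top(I-\rho W)-\delta(e_1e_2^\top+e_2e_1^\top)+\delta^2e_2e_2^\top+\rho\delta\,(w_1e_2^\top+e_2w_1^\top).$$

When the shock covariance is unknown, the two middle terms could equally come from the reverse link or from correlated shocks. The last term tells these apart: it ties unit 2 to all recorded neighbors of unit 1, in the known proportions $w_1$. This is the collider effect of causal graphs (Verma and Pearl, 1990). The difficulty is that every unit may have latent links, so that their traces overlap and may cancel.

### 2.2 General model

We consider

$$y_t=RWy_t+\Delta y_t+\varepsilon_t,\qquad \mathsf E\varepsilon_t=0,\qquad \operatorname{Var}\varepsilon_t=\Lambda^{-1}.\tag{1}$$

Here $R=\operatorname{diag}(\rho_1,\dots,\rho_p)$ with all $\rho_j\ne0$. The matrices $W$ and $\Delta$ have zero diagonals, and $B=I-RW-\Delta$ is invertible. The parameter is $\theta=(R,\Delta,\Lambda)$. With $\Sigma=\operatorname{Var}y_t$, the precision matrix of the outcomes is $\Theta=\Sigma^{-1}=B^\top\Lambda B$.

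Let $\mathcal P(s,\omega)$ be the set of parameters for which $I-\Delta$ is $s$-sparse and $\Lambda$ is $\omega$-sparse. Both supports are unknown. The case $\omega=1$ is that of uncorrelated shocks with unknown variances.

For estimation, put $\tau_j=|w_j|_2$, $\tau=\min_j\tau_j$ and $D_\tau=\operatorname{diag}(\tau_j)$. Define

$$Z=\begin{pmatrix}I\\D_\tau^{-1}W\end{pmatrix},\qquad \Phi(M)=Z^\top MZ,\qquad M^0=(I-\Delta,\,-RD_\tau)^\top\Lambda\,(I-\Delta,\,-RD_\tau).$$

The rows $z_a^\top$ of $Z$ are unit vectors, and $\Theta=\Phi(M^0)$. Although $\Theta$ may be dense, $M^0$ is $2\omega s^2$-sparse on $\mathcal P(s,\omega)$. Its $p\times p$ blocks determine $\theta$, because

$$U^0:=-D_\tau^{-1}M^0_{21}=R\Lambda(I-\Delta),\qquad (U^0)^{-\top}M^0_{11}=R^{-1}(I-\Delta)\tag{2}$$

whenever $I-\Delta$ is invertible, and the last matrix has diagonal $R^{-1}$.

Let $\mathcal Q(k)$ be the set of parameters for which $M^0$ is $k$-sparse and the singular values of $R$, $\Lambda$, $I-\Delta$ and $B$ lie in $[1/K,K]$.

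### 2.3 Estimation

Let $\hat\Sigma=n^{-1}\sum_ty_ty_t^\top$. For symmetric $2p\times2p$ matrices define

$$\ell(M)=\tfrac12\operatorname{tr}\{\Phi(M)\hat\Sigma\Phi(M)\}-\operatorname{tr}\Phi(M),\qquad f(M)=\ell(M)+\lambda|M|_{1,1}.$$

The gradient is $\nabla\ell(M)=Z\{\tfrac12\hat\Sigma\Phi(M)+\tfrac12\Phi(M)\hat\Sigma-I\}Z^\top$. Given $\lambda>0$ and an integer $T$, the estimator has two steps.

1. **Balanced selection.** Start from an empty symmetric index set $\mathcal A$, and let $n_a$ denote the number of its elements in row $a$. Repeat the following.
   - Minimize $f$ over matrices supported on $\mathcal A$. At the minimizer $M$, put $g_{ab}=(|\nabla\ell(M)_{ab}|-\lambda)_+$.
   - If $g=0$ or $\max_an_a=T$, return $\hat M=M$.
   - Otherwise add to $\mathcal A$ the pair $(a,b),(b,a)$ that maximizes $g_{ab}^2/(2^{n_a}+2^{n_b})$.

2. **Structural parameters.** Let $[A]$ be $A$ with its singular values clipped to $[K^{-3},K^3]$, diagonal matrices remaining diagonal. Following (2), put
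$$\hat U=[-D_\tau^{-1}\hat M_{21}],\qquad \hat D=\hat U^{-\top}\hat M_{11},\qquad \hat R=[\operatorname{diag}\hat D]^{-1}.$$
Let $\hat\Delta$ be the off-diagonal part of $-\hat R\hat D$, and let $\hat\Lambda=\hat R^{-1}\hat U[I-\hat\Delta]^{-1}$.

If a minimum in step 1 does not exist, return $\hat M=0$. Since $g$ vanishes on $\mathcal A$, each iteration adds a new pair. The procedure therefore solves at most $2pT$ convex quadratic programs.

## 3 Main results

### 3.1 Identification

Let $E$ be any directed graph on $\{1,\dots,p\}$ without loops, and let $\mathcal W_E$ be the space of matrices supported on $E$. Put $\mathcal N(J)=\{l:(j,l)\in E\text{ for some }j\in J\}$ and

$$s^*=\max\{m\ge0:\ |\mathcal N(J)|\ge m|J|\text{ whenever }|J|\le m\}.$$

A quantity is *identified* in a class if any two parameters in the class with the same $\Sigma$ give it the same value.

**THEOREM 3.1** (Identification).

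(i) If $s^*>60\,\omega^2s$, then for Lebesgue almost every $W\in\mathcal W_E$, $\theta$ is identified in $\mathcal P(s,\omega)$.

(ii) If $s\ge4s^*+5$, then for every $W\in\mathcal W_E$, $\theta$ is not identified in $\mathcal P(s,1)$, and the network $RW+\Delta$ is not identified in $\mathcal P(s,2)$.

*Proof of (i).* Outside a null set, the weights $(W_e)_{e\in E}$ are algebraically independent over $\mathbb Q$. Fix such a $W$. Put $D=R^{-1}(I-\Delta)$ and $L=R\Lambda R$. The pair $(D,L)$ determines $\theta$, and $\Theta=(D-W)^\top L(D-W)$.

Suppose that distinct pairs $(D_1,L_1)$ and $(D_2,L_2)$ give the same $\Theta$. Define

$$\dot L=L_1-L_2,\qquad \dot U=L_1D_1-L_2D_2,\qquad \dot S=D_1^\top L_1D_1-D_2^\top L_2D_2.$$

Then $\dot L$ is $2\omega$-sparse, $\dot U$ is $2\omega s$-sparse, and

$$\dot S-W^\top\dot U-\dot U^\top W+W^\top\dot LW=0.\tag{3}$$

Let $J_1$ index the nonzero rows of $\dot L$, and let $J_2$ index the remaining nonzero rows of $\dot U$. The set $J=J_1\cup J_2$ is nonempty. The derivative of the left side of (3) with respect to the weights is the map

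$$\mathcal J:\ X\in\mathcal W_E\mapsto-(G^\top X+X^\top G),\qquad G=\dot U-\dot LW.$$

We bound its rank from both sides.

*Step 1: upper bound.* Direct multiplication gives $\dot S=D_1^\top\dot U+\dot U^\top D_2-D_1^\top\dot LD_2$. Hence all coefficients of (3) lie in the field $\mathbb K$ generated by the rows in $J$ of $\dot L,\dot U,D_1,D_2$. There are at most $6\omega s|J|$ nonzero generators. So $\mathbb K(W)$ has transcendence degree at least $|E|-6\omega s|J|$ over $\mathbb K$. By Lemma A.1(a),

$$\operatorname{rank}\mathcal J\le6\omega s|J|.\tag{4}$$

*Step 2: lower bound.* Let $\mathcal V_l$ be the span of the rows $G_j$ with $(j,l)\in E$, and let $r_l=\dim\mathcal V_l$. The matrices $G^\top X$ are exactly those whose $l$-th column lies in $\mathcal V_l$ for every $l$. They form a space of dimension $\sum_lr_l$.

Let the skew-symmetric matrices in this space have dimension $r$. Choose $r$ above-diagonal coordinates that are linearly independent on them. Up to sign, the coordinates involving the index $l$ are functionals of column $l$, so there are at most $r_l$ of these. Each coordinate involves two indices, whence $2r\le\sum_lr_l$. Thus

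$$\operatorname{rank}\mathcal J=\sum_lr_l-r\ge\tfrac12\sum_lr_l.\tag{5}$$

*Step 3: the rows in $J_1$.* Put $A_i=(D_i-W)^{-1}$. Then $L_i=A_i^\top\Theta A_i$ and $G=(A_1-A_2)^\top\Theta$. It follows that $\dot L=GA_1+A_2^\top G^\top$, so $\operatorname{rank}\dot L\le2\operatorname{rank}G$.

The supports of a column basis of $\dot L$ cover $J_1$, so $\operatorname{rank}\dot L\ge|J_1|/(2\omega)$. Each member of a row basis of $G$ is among the generators of at least $s^*$ of the spaces $\mathcal V_l$. Therefore

$$\sum_lr_l\ge s^*\operatorname{rank}G\ge s^*|J_1|/(4\omega).$$

*Step 4: the rows in $J_2$.* For $j\in J_2$ we have $G_j=\dot U_j$. Group these rows by the position of their first nonzero entry. Each group $J_{2,a}$ has at most $2\omega s\le s^*$ members. Rows taken from distinct groups are linearly independent. Hence

$$\sum_lr_l\ge\sum_a|\mathcal N(J_{2,a})|\ge s^*|J_2|.$$

Combining these bounds with (4) and (5) gives $s^*|J|\le(4\omega+1)\sum_lr_l\le60\,\omega^2s|J|$, a contradiction.

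*Proof of (ii).* Put $m=s^*+1$. There is a set $J$ with $1\le|J|\le m$ and $|\mathcal N(J)|<m|J|$. Take $\rho,\delta>0$ small, so that all systems below are invertible.

Suppose $J=\{j\}$. The pairs $(R,\Delta)=(\rho I,0)$ and $(\rho I+\rho e_je_j^\top,-\rho e_jw_j^\top)$ have the same $B$, which proves the first claim. For the second, put $B_0=I-\rho W+\rho e_jw_j^\top$ and $F=I+\delta e_ie_j^\top$ with $i\ne j$. Then $FB_0=B_0+\delta e_ie_j^\top$. The pairs $(B,\Lambda)=(B_0,I)$ and $(FB_0,(FF^\top)^{-1})$ give the same $\Theta$.

Suppose $|J|\ge2$. Split $J$ into sets $J',J''$ of size at least $|J|/3$, with indicator vectors $u,v$. We construct $\Delta_0$ with

$$u^\top(\rho W+\Delta_0)=v^\top(\rho W+\Delta_0)=0.$$

For each $l\in\mathcal N(J')$, place the entry $-\rho(u^\top W)_l$ in column $l$ and in a row of $J'\setminus\{l\}$. Distribute the columns outside $J'$ evenly, at most $3m$ per row. Assign those inside $J'$ by a cyclic permutation of $J'$; such columns occur only if $|J'|\ge2$. Treat $J''$ in the same way.

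Put $B_0=I-\rho W-\Delta_0$ and $H=uv^\top-vu^\top$. Then $H^\top B_0+B_0^\top H=H^\top+H=0$. So $B_0+\delta H$ and $B_0-\delta H$ give the same $\Theta$ with $\Lambda=I$. Both matrices $I-\Delta_0\pm\delta H$ are $(4m+1)$-sparse. ∎

**REMARK 3.1** (Size of the threshold). If the smallest row degree is $d$, then $\lfloor\sqrt d\rfloor\le s^*\le\min(d,\sqrt p)$. Disjoint cliques attain the lower order. The upper order is attained if $|\mathcal N(J)|\gtrsim\min(d|J|,p)$ for all $J$, as is typical of random graphs. On such graphs with large degree $d\le\sqrt p$, a constant fraction of every unit's links may be wrong. No graph tolerates more than order $\sqrt p$ errors per unit, although counting equations would suggest order $p$.

**REMARK 3.2** (Dynamics and factors). Theorem 3.1 uses only the covariance of $B^{-1}\varepsilon_t$. It therefore applies with lags, fixed effects or observed factors whenever the reduced-form residual covariance is identified. Row normalization of $W$ is absorbed by $R$.

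### 3.2 Consistency of the estimator

A rate requires a quantitative form of genericity.

**(A1)** The rows of $W$ are positive multiples of the rows of a random matrix $X$, where the multipliers may depend on $X$. The entries of $X$ are independent and, for some $d\ge1$ and all $j,l$,
$$|X_{jl}|\le K/\sqrt d,\qquad \sum_i\operatorname{Var}X_{ji}\ge1/K,\qquad \sum_i\mathsf EX_{ji}^2\le K,\qquad \sum_i\mathsf EX_{il}^2\le K.$$

**(A2)** (Delocalization) There is an orthogonal projection $\Pi$ with $\max_l\Pi_{ll}\le K/d$ and $|(\mathsf EX)(I-\Pi)|_2\le K$.

**(A3)** Conditionally on $W$, model (1) holds and $(y_1^\top,\dots,y_n^\top)^\top=\Psi\eta$ for a nonrandom matrix with $|\Psi|_2\le K$. The finitely many coordinates of $\eta$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.

Assumption (A1) covers any fixed directed graph with degrees of order $d$ whose weights are independently perturbed on their own scale. Both (A1) and (A2) hold for binary directed block models with blocks of size at least $d$, expected degrees of order $d$ and link probabilities at most $1/2$. There $\Pi$ averages within blocks. Assumption (A3) allows serial dependence, including Gaussian processes with bounded spectral density, but does not require it.

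We treat two cases together.

- **Case I:** (A1) and (A2) hold. Put $h=1$.
- **Case II:** only (A1) holds. Put $h=m$, where $m$ is the sparsity level in the lemmas below.

Let $\mathcal M_m$ be the set of symmetric $m$-sparse $2p\times2p$ matrices with $|M|_F\le1$.

#### 3.2.1 Restricted eigenvalues

**LEMMA 3.1.** Suppose $h^8m\log^4p\le cd$. There is an orthogonal projection $Q$ such that the following holds with probability at least $1-Cp^{-10}$. We have $|ZQ|_2\le Ch$ and, for all symmetric $m$-sparse $M$:

- in Case I, $|Q\Phi(M)|_F\ge c|M|_F$;
- in Case II, $|Q\Phi(M)|_F\ge cr^{-1/2}|M_{\mathcal S}|_F$ for every $r$ and every symmetric $r$-sparse set $\mathcal S$.

*Proof.* Until the last paragraph, define $Z$ and $\Phi$ with $X$ in place of $D_\tau^{-1}W$. Put $\bar X=\mathsf EX$. Note that (A1) implies $d\le K^3p$. By Lemma A.1(b), $|X-\bar X|_2\le C$ with probability at least $1-p^{-10}$. On this event the rows of $X$ satisfy $|x_j|_2\le C$.

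*Step 1: removing the large directions of $\bar X$.* Split the columns into two sets by fair coins, and let $P_1,P_2$ be the coordinate projections. In Case I, let $V_0$ be an orthonormal basis of the range of $\Pi$. By Lemma A.1(c), some split satisfies, for $i=1,2$ and all $j$,

$$\sum_l(P_i)_{ll}\operatorname{Var}X_{jl}\ge\frac1{4K},\qquad\text{and in Case I also}\qquad V_0^\top P_iV_0\succeq I/4.$$

Fix this split. In Case I, let $\Pi_i$ project onto the range of $P_iV_0$. In Case II, let $\Pi_i$ be the spectral projection of $P_i\bar X^\top\bar XP_i$ for the eigenvalues above $144Km^2$. Put

$$Q_i=P_i-\Pi_i,\qquad Q=Q_1+Q_2,\qquad \pi=\max_l|(I-Q)e_l|_2.$$

In Case I, $\Pi Q_i=0$ and $\pi^2\le4K/d$. In Case II, the column bound in (A1) gives $\pi\le1/(12m)$. In both cases $|\bar XQ_i|_2\le Ch$, so $|ZQ|_2\le Ch$ on the event above. Also,

$$|(I-Q)v|_2\le\pi\sqrt m\,|v|_2\le|v|_2/2\quad\text{if $v$ has at most $m$ nonzero entries.}\tag{6}$$

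In Case II, $|\bar XQe_l|_2\le|\bar Xe_l|_2$ because $\Pi_i$ is spectral. So in that case, on the same event,

$$\max_l|XQe_l|_2\le C,\qquad |XQ|_{\max}\le K/\sqrt d+C\pi\le C/m.\tag{7}$$

*Step 2: a uniform bound.* Let $V=ZQ_i$, and let $Y$ be a fixed matrix with $|Y|_2\le Ch$. We claim that, with probability at least $1-Cp^{-10}$, all $M\in\mathcal M_m$ satisfy

$$|V^\top MY|_F^2\ge\frac1{8K}|(0,I)MY|_F^2-\epsilon^2,\qquad \epsilon^2=Ch^3\sqrt{m/d}\,\log^2p.\tag{8}$$

Independence gives $\mathsf EVV^\top\succeq\operatorname{diag}(0,\dots,0,v_1,\dots,v_p)$, where $v_j=\sum_l(Q_i)_{ll}\operatorname{Var}X_{jl}\ge1/(8K)$. So (8) holds in expectation without $\epsilon^2$.

For the fluctuations we use a convex extension, as in Adamczak (2015). Let $\mathsf P'$ be the law of $X$ conditioned on $\{|V|_2\le Ch\}$, an event of probability at least $1-p^{-10}$. For $H\succeq0$, the function $X\mapsto\langle H,VV^\top\rangle$ is convex. On that event its gradient has norm at most $Ch|H|_F$. The supremum of its tangent planes at points of the event is convex and $Ch|H|_F$-Lipschitz, and agrees with the function on the event.

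By Lemma A.1(d), $\langle H,VV^\top-\mathsf E'VV^\top\rangle$ therefore has sub-Gaussian norm at most $Ch|H|_F/\sqrt d$ under $\mathsf P'$. Splitting $H$ into positive and negative parts extends this to all symmetric $H$.

Take $H=MYY^\top M$. For $M,M'\in\mathcal M_m$,

$$|MYY^\top M-M'YY^\top M'|_F\le Ch^2|M-M'|_2.$$

Lemmas A.1(e) and A.2 now bound the fluctuations uniformly by $Ch^3\sqrt{m/d}\log^2p$. Since always $|V|_2\le Cp$, replacing $\mathsf E'$ by $\mathsf E$ costs at most $Ch^2p^{-8}$. This proves (8).

*Step 3: the lower blocks.* Let $M\in\mathcal M_m$ have $|M|_F=1$, and write

$$M=\begin{pmatrix}S&U^\top\\U&L\end{pmatrix},\qquad G=(0,I)MZ=U+LX,\qquad \phi=|Q\Phi(M)Q|_F+\epsilon.$$

The matrices $ZQ_1$ and $ZQ_2$ are independent. Apply (8) to each of them, conditionally, with the other as $Y$. This gives $|GQ|_F\le C\phi$. Applying (8) with $Y=(0,I)^\top$ then gives $|L|_F\le C\phi$. By (6),

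$$\tfrac34|U|_F^2\le|UQ|_F^2=\langle U,GQ\rangle-\langle U,LXQ\rangle.$$

The last inner product is at most $C|U|_F|L|_F$ in absolute value. In Case I this follows from $|XQ|_2\le C$. In Case II it follows from the bound $m|XQ|_{\max}|U|_F|L|_F$ and (7). Hence $|U|_F\le C\phi$.

*Step 4: the upper block.* Let $\mathcal S$ be the full index set in Case I, and any symmetric 1-sparse set in Case II. Let $S'$ be the upper left block of $M_{\mathcal S}$. Then $|XQS'|_F\le C|S'|_F$, by (7) in Case II. Since $\Phi(M)=S+U^\top X+X^\top G$,

$$\langle QSQ,S'\rangle=\langle Q\Phi(M)Q,S'\rangle-\langle UQ+GQ,XQS'\rangle\le C\phi|S'|_F.$$

By (6), $|S-QSQ|_F\le2\pi\sqrt m$. Since $\langle S,S'\rangle=|S'|_F^2$, these bounds and Step 3 yield

$$|M_{\mathcal S}|_F\le C|Q\Phi(M)|_F+C\epsilon+2\pi\sqrt m.\tag{9}$$

In Case I the last two terms sum to at most $1/2$, which proves the claim.

In Case II, let $\nu$ be the maximum of the left side over symmetric 1-sparse sets. Greedy edge coloring splits a symmetric $r$-sparse set into at most $2r$ symmetric 1-sparse sets. In particular $\nu\ge(2m)^{-1/2}$. Each of the last two terms of (9) is then at most $\nu/4$, because $m^9\log^4p\le cd$ and $\pi\le1/(12m)$. Thus $\nu\le C|Q\Phi(M)|_F$, and the same coloring gives the claim for every $r$.

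Finally, the choice $M=e_{p+j}e_{p+j}^\top$ shows that $|x_j|_2\ge c$. Normalizing the rows of $X$ therefore multiplies $Z$ on the left by a diagonal matrix with entries in $[c,C]$. This changes only the constants. ∎

#### 3.2.2 Concentration

Put $q(H)=\operatorname{tr}\{\Phi(H)\hat\Sigma\Phi(H)\}$, so that $\ell(M+H)=\ell(M)+\langle\nabla\ell(M),H\rangle+q(H)/2$.

**LEMMA 3.2.** Fix $W$ satisfying the conclusion of Lemma 3.1, and fix $\theta\in\mathcal Q(k)$. Assume (A3) and $h^3m\log^4p\le cn\tau^2$. With probability at least $1-Cp^{-10}$,

$$|\nabla\ell(M^0)|_{\max}\le C\sqrt{\log p/n},\qquad \max_az_a^\top\hat\Sigma z_a\le C,\qquad q(H)\ge c|Q\Phi(H)|_F^2,$$

where the last bound holds for all symmetric $m$-sparse $H$.

*Proof.* On $\mathcal Q(k)$ the eigenvalues of $\Sigma$ lie in $[c,C]$, and $|W|_2\le2K^2$. Hence $\tau\le C$ and $|Z|_2\le C/\tau$.

For fixed bounded vectors $u,v$, the statistic $u^\top\hat\Sigma v$ is a quadratic form in $\eta$. Its matrix has Frobenius norm at most $C/\sqrt n$ and spectral norm at most $C/n$. The first two bounds follow from Lemma A.1(f) and a union bound over $u=z_a$ and $v\in\{z_a,\Theta z_b\}$.

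For the third, consider symmetric $m$-sparse $H$ with $|Q\Phi(H)|_F=1$. By Lemma 3.1 these lie in $C\sqrt h\,\mathcal M_m$. Put $A_H=n^{-1/2}\{I_n\otimes Q\Phi(H)\}\Psi$. Then

$$q(H)\ge|A_H\eta|_2^2,\qquad c\le|A_H|_F^2\le C,\qquad |A_H-A_{H'}|_2\le Ch(n\tau^2)^{-1/2}|H-H'|_2.$$

In the notation of Lemma A.1(g), we have $a_2^2\le Ch^3/(n\tau^2)$. Lemma A.2 gives $\gamma^2\le Ch^3m\log^4p/(n\tau^2)$. So $\gamma$ and $a_2\log^2p$ are as small as we wish. Lemma A.1(g), with $u$ a small constant, completes the proof. ∎

#### 3.2.3 Rate of convergence

The next lemma is deterministic. It shows that the objective falls essentially to its value at $M^0$ by the time any row of $\mathcal A$ fills up.

**LEMMA 3.3.** Let $\theta\in\mathcal Q(k)$, let $\mathcal S$ be the support of $M^0$, and let $T\ge k$. Suppose that $|\nabla\ell(M^0)|_{\max}\le\lambda$ and $\max_az_a^\top\hat\Sigma z_a\le\beta$. Suppose also that, for some $\mu,\mu_1>0$ and all symmetric $2T$-sparse $H$,

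$$q(H)\ge\mu|H|_F^2,\qquad q(H)\ge\mu_1|H_{\mathcal S}|_F^2.$$

If $T\ge\log_2(2p)+(2\beta k/\mu_1)\log_2n$, then

$$|\hat M-M^0|_F^2\le\frac{Cp}{\mu}\Big(\frac{k\lambda^2}{\mu_1}+\frac1n\Big).$$

*Proof.* All minimizers exist by strong convexity. At a given iteration put

$$\Gamma=f(M)-f(M^0),\qquad V=\sum_a2^{n_a},\qquad \chi=\max_{a,b}\frac{g_{ab}^2}{2^{n_a}+2^{n_b}}.$$

By optimality on $\mathcal A$, the function $f$ has a subgradient at $M$ whose entries have absolute values $g_{ab}$. It vanishes on $\mathcal A$. With $H=M-M^0$, we get

$$\Gamma\le|g_{\mathcal S}|_F|H_{\mathcal S}|_F-\tfrac12\mu_1|H_{\mathcal S}|_F^2\le\frac{|g_{\mathcal S}|_F^2}{2\mu_1}\le\frac{k\chi V}{\mu_1}.\tag{10}$$

Let $(a,b)$ be the selected pair, and let primes denote the next iteration. We have $q(e_ae_b^\top+e_be_a^\top)\le4\beta$. A line search in this direction therefore lowers $f$ by at least

$$g_{ab}^2/(2\beta)\ge\chi(V'-V)/(2\beta).$$

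Put $\alpha=\mu_1/(2\beta k)$. As long as $\Gamma>0$, (10) gives

$$\Gamma'\le\Gamma\{1-\alpha(V'-V)/V\}\le\Gamma\,(V'/V)^{-\alpha}.$$

Once $\Gamma\le0$, it stays so. Initially $V=2p$ and $\Gamma\le\operatorname{tr}\Theta\le Cp$. At termination either $g=0$, in which case $\Gamma\le0$, or $V\ge2^T$. In both cases $\Gamma\le Cp/n$.

Now let $H=\hat M-M^0$. Expanding $\ell$ around $M^0$ gives

$$\tfrac12q(H)\le\Gamma+\lambda\big(|H|_{1,1}+|M^0|_{1,1}-|\hat M|_{1,1}\big)\le\Gamma+2\lambda|H_{\mathcal S}|_{1,1}\le\Gamma+2\lambda\sqrt{2pk\,q(H)/\mu_1}.$$

Solve for $q(H)$ and use $q(H)\ge\mu|H|_F^2$. ∎

Define the mean squared error per unit,

$$\mathcal L=p^{-1}\big(|\hat R-R|_F^2+|\hat\Delta-\Delta|_F^2+|\hat\Lambda-\Lambda|_F^2\big).$$

**THEOREM 3.2** (Consistency). Assume (A1) and (A3). Let $\lambda=C_1\sqrt{\log p/n}$, where $C_1$ and $C_2$ below are suitable constants depending only on $K$. There is a set of matrices $W$ of probability at least $1-Cp^{-10}$ on which, for every $\theta\in\mathcal Q(k)$, the following bounds hold with conditional probability at least $1-Cp^{-10}$.

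(i) If (A2) holds, $T=\lceil C_2k\log(np)\rceil$ and $k\log^5(np)\le c\min(d,n\tau^2)$, then
$$\mathcal L\le C\,\frac{k\log p}{n\tau^2}.$$

(ii) Without (A2), if $T=\lceil C_2k^2\log(np)\rceil$ and $k^{18}\log^{13}(np)\le c\min(d,n\tau^2)$, then
$$\mathcal L\le C\,\frac{k^4\log^2(np)}{n\tau^2}.$$

*Proof.* Apply Lemmas 3.1 and 3.2 with $m=2T$. The hypotheses of Lemma 3.3 then hold with $\beta=C$. In (i) we may take $\mu=\mu_1=c$, and in (ii) we may take $\mu=c/T$ and $\mu_1=c/k$. These constants do not depend on $C_2$, so the requirement on $T$ is met for large $C_2$. Lemma 3.3 bounds $p^{-1}\tau^{-2}|\hat M-M^0|_F^2$ by the stated rates.

By Mirsky's inequality, $[A]$ is a closest matrix to $A$ in Frobenius norm among those with singular values in $[K^{-3},K^3]$. Clipping thus at most doubles the error in estimating any such matrix. Moreover,

$$|\hat A\hat F-AF|_F\le|\hat A|_2|\hat F-F|_F+|\hat A-A|_F|F|_2,\qquad \hat A^{-1}-A^{-1}=\hat A^{-1}(A-\hat A)A^{-1}.$$

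Apply these facts and (2) successively to $\hat U,\hat D,\hat R,\hat\Delta,\hat\Lambda$. Each has Frobenius error at most $C\tau^{-1}|\hat M-M^0|_F$. ∎

**REMARK 3.3** (Recovery of links). The set of good matrices $W$ does not depend on $\theta$, so the errors may be chosen after seeing $W$. No minimal link strength is assumed. If all nonzero entries of $\Delta$ have modulus at least $\delta$, thresholding $\hat\Delta$ at $\delta/2$ misclassifies on average at most $4\mathcal L/\delta^2$ links per unit.

### 3.3 Optimality of the rate

**THEOREM 3.3** (Lower bound). Let $W$ be any weight matrix with $|W|_2\le K/4$, and put $\bar\tau^2=|W|_F^2/p$. Let $3\le k\le p/4$ and $p\ge C$, and let the observations be i.i.d. Gaussian. For every estimator $\tilde\Delta$ there is $\theta\in\mathcal Q(k)$, with $R=I/K$ and $\Lambda=I$, such that with probability at least $1/2$,

$$p^{-1}|\tilde\Delta-\Delta|_F^2\ge c\min\Big\{1,\frac{k+\log p}{n\bar\tau^2}\Big\}.$$

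*Proof.* Let $r=k-2$, and let $m\in[p/4,p/2]$ be a multiple of $r$. For an $r$-sparse orthogonal $m\times m$ matrix $O$ and $\delta\le1/4$, put

$$\Delta=\delta\begin{pmatrix}0&O&0\\-O^\top&0&0\\0&0&0\end{pmatrix}.$$

Since $(I-\Delta)^\top(I-\Delta)$ is diagonal, $\theta\in\mathcal Q(k)$. With $B_0=I-W/K$,

$$\Theta=\Theta_*+(\Delta^\top W+W^\top\Delta)/K,\qquad \Theta_*=B_0^\top B_0+\Delta^\top\Delta.$$

The matrix $\Theta_*$ does not depend on $O$, and both $\Theta$ and $\Theta_*$ have eigenvalues in $[1/4,3]$. The Kullback–Leibler divergence between the corresponding samples is therefore at most $Cn|\Theta-\Theta_*|_F^2\le Cn\delta^2p\bar\tau^2$.

Two orthogonal matrices in a Frobenius ball of radius $\sqrt{m/8}$ satisfy $\langle O,O'\rangle\ge3m/4$. We bound the mass of such a ball under two priors.

- Let $O$ be a uniform permutation matrix. The mass is at most $1/\lceil3m/4\rceil!\le e^{-cp\log p}$.
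- Let $O$ be block diagonal with independent Haar blocks of size $r$. Realize each block as the polar factor $O_1$ of a standard Gaussian matrix $G=O_1P$. Then $\mathsf E(G\mid O_1)=aO_1$ with $a=\mathsf E\operatorname{tr}P/r$. Hölder's inequality, with $\mathsf E\operatorname{tr}P^2=r^2$ and $\mathsf E\operatorname{tr}P^4\le3r^3$, gives $a^2\ge r/3$. By Jensen's inequality, $\mathsf Ee^{u\langle O,O'\rangle}\le e^{3u^2m/(2r)}$. So the mass is at most $e^{-cpk}$.

One of the two priors thus gives every such ball mass at most $e^{-cp(k+\log p)}$. Take $\delta^2=c'\min\{1,(k+\log p)/(n\bar\tau^2)\}$ with $c'$ small. By Lemma A.1(h), $|\tilde\Delta-\Delta|_F^2\ge\delta^2m/8$ with probability at least $1/2$ under that prior, and hence for some $O$. ∎

**REMARK 3.4** (Discussion on the rate). When $\tau\asymp\bar\tau$, Theorem 3.2(i) is minimax optimal for bounded $k$, and optimal within a factor $\log p$ in general. For nonnegative rows that sum to one, $\tau_j^2$ is the Herfindahl index of the exposures of unit $j$. With $d$ equal links per unit and bounded $k$, the minimax rate is $d\log p/n$. The number of periods needed is then governed by the degree, and depends on $p$ only through logarithms.

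**REMARK 3.5** (Limitations). Theorem 3.2 controls the average error over units and does not provide confidence intervals for single links. Since $k$ can be of order $s^2$, part (i) covers $s$ up to $\sqrt d$ divided by logarithmic factors. This nearly reaches $s^*$ for cliques and dense graphs, but not for sparse expanders. Pervasive latent factors and exactly symmetric weights are not covered. Symmetry creates a real obstruction. If $W$ is symmetric and bipartite, and $\rho_j=\pm\rho$ according to the side, then $(R,0,I)$ and $(-R,0,I)$ have the same covariance.

## Appendix

### A.1 Some Useful Lemmas

For a set $\mathcal B$ of matrices, let $\mathsf N(\mathcal B,u)$ be its covering number at radius $u$ in the spectral norm. Put $\gamma(\mathcal B)=\int_0^\infty\sqrt{\log\mathsf N(\mathcal B,u)}\,du$.

**LEMMA A.1** (Cited results).

(a) (Lang, 2002, Chapter VIII, §5.) Let polynomials over a field $\mathbb K\subset\mathbb R$ vanish at $w\in\mathbb R^N$. Their Jacobian at $w$ has rank at most $N-\operatorname{trdeg}_{\mathbb K}\mathbb K(w)$. Indeed, the $\mathbb K$-derivations of $\mathbb K(w)$ form a space whose dimension is the transcendence degree, and this space embeds in the kernel of the Jacobian.

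(b) (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation.) Let a $p\times p$ matrix $\xi$ have independent centered entries bounded by $b$. If the row and column sums of the variances are at most $\sigma^2$, then $\mathsf P(|\xi|_2\ge C\sigma+u)\le2pe^{-cu^2/b^2}$.

(c) (Tropp, 2012, Theorem 1.1.) Let $H$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $b$. If $\mathsf EH\succeq\mu I$, then $\mathsf P(\lambda_{\min}(H)\le\mu/2)\le re^{-\mu/(8b)}$. If $u\ge6|\mathsf EH|_2$, then $\mathsf P(|H|_2\ge u)\le r2^{-u/b}$.

(d) (Talagrand, 1996, Theorem 6.6.) A convex $L$-Lipschitz function of independent variables bounded by $b$ deviates from its median by more than $u$ with probability at most $4e^{-cu^2/(bL)^2}$.

(e) (Vershynin, 2018, Theorem 8.1.6.) Let the increments of a process $(F_A)_{A\in\mathcal B}$ have sub-Gaussian norm at most $L|A-A'|_2$. Then $\sup|F_A-F_{A'}|\le CL\{\gamma(\mathcal B)+u\operatorname{diam}\mathcal B\}$ with probability at least $1-2e^{-u^2}$.

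(f) (Vershynin, 2018, Theorem 6.2.1.) For $\eta$ as in (A3),
$$\mathsf P(|\eta^\top H\eta-\operatorname{tr}H|>u)\le2\exp\{-c\min(u^2/|H|_F^2,\ u/|H|_2)\}.$$

(g) (Krahmer, Mendelson and Rauhut, 2014, Theorem 3.1.) Let $\eta$ be as in (A3), let $\gamma=\gamma(\mathcal B)$, and let $a_F,a_2$ be the suprema of $|A|_F,|A|_2$ over $\mathcal B$. Then
$$\sup_{A\in\mathcal B}\big||A\eta|_2^2-|A|_F^2\big|\le C(\gamma^2+\gamma a_F+a_2a_F)+u$$
with probability at least $1-2\exp[-ca_2^{-2}\min\{u^2/(\gamma+a_F)^2,\ u\}]$.

(h) (Fano's inequality; see Duchi and Wainwright, 2013.) Suppose a prior gives mass at most $e^{-L}$ to every ball of radius $u$, and each sampling law has divergence at most $\kappa$ from a fixed law. Then any estimator is within $u$ of the parameter with probability at most $(\kappa+\log2)/L$.

### A.2 Covering Sparse Matrices in the Spectral Norm

The proof below encodes a matrix by a few sampled rows and columns, an idea from CUR approximation (Drineas, Kannan and Mahoney, 2006).

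**LEMMA A.2.** $\gamma(\mathcal M_m)\le C\sqrt m\log^2p$.

*Proof.* Put $N=2p$. Fix $u\in[1/N,1]$ and let $t=\lceil Cu^{-2}\log N\rceil$.

*Step 1: sampling.* Let $P$ and $Y$ have $N$ rows. Suppose $P$ has $r\le u^{-2}$ orthonormal columns, and $Y$ has at most $2N$ columns, with $|Y|_2\le au$ and $|Y|_F\le a$. We claim that there is a diagonal matrix $S$ with at most $t$ nonzero entries such that

$$P^\top S^2P\succeq I/2,\qquad |SY|_2\le5au,\qquad |SY|_F\le5a,\qquad |S|_2^2\le12N.\tag{11}$$

Moreover, $S$ can be taken from a fixed list of $N^{Ct}$ matrices.

To see this, draw $j_1,\dots,j_t$ independently with probabilities

$$\pi_j=\tfrac13\big(|P^\top e_j|_2^2/r+|Y^\top e_j|_2^2/|Y|_F^2+1/N\big),$$

replacing any undefined ratio by $1/N$. Put $S_0^2=t^{-1}\sum_i\pi_{j_i}^{-1}e_{j_i}e_{j_i}^\top$, so that $\mathsf ES_0^2=I$. The summands of $P^\top S_0^2P$ have trace at most $3r/t$, and those of $Y^\top S_0^2Y$ have trace at most $3a^2/t$. In particular $|S_0Y|_F^2\le3a^2$.

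By Lemma A.1(c), with positive probability $P^\top S_0^2P\succeq I/2$ and $|S_0Y|_2^2\le6a^2u^2$. The nonzero entries of $S_0^2$ lie in $[1/t,3N]$. Rounding those of $S_0$ up to powers of two proves the claim.

*Step 2: encoding.* For $M\in\mathcal M_m$ write $M=M_1+M_2$, where $M_1$ is the spectral part with eigenvalues of modulus above $u$. Then $|M_2|_2\le u$ and $\operatorname{rank}M_1\le u^{-2}$. Let $P$ be an orthonormal basis of the range of $M_1$.

Apply Step 1 with $Y=M_2$ to obtain $S$, and then with $Y=(M_2,M_2S)$ to obtain $S'$. Then

$$|M_2S|_2+|S'M_2|_2+|S'M_2S|_2\le Cu.\tag{12}$$

The code of $M$ consists of $S$, $S'$ and the rows of $M$ indexed by their supports, rounded down to multiples of $N^{-3}$. Each row has at most $m$ nonzero entries, so there are at most $N^{Cmt}$ codes.

*Step 3: matrices with the same code are close.* Let $M$ and $\tilde M$ have the same code, and put $F=M_1-\tilde M_1$. By symmetry, $M-\tilde M$ has entries of modulus at most $N^{-3}$ in the recorded rows and columns. With (11) and (12), this gives

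$$|FS|_2+|S'F|_2+|S'FS|_2\le Cu.$$

The matrix $A=(P^\top S)^+P^\top$ satisfies $M_1SA=M_1$ and $|A|_2\le\sqrt2$. Likewise $A'S'\tilde M_1=\tilde M_1$ for some $A'$ with $|A'|_2\le\sqrt2$. Hence $(I-A'S')F(I-SA)=0$, that is,

$$F=FSA+A'S'F-A'S'FSA.$$

Therefore $|M-\tilde M|_2\le|F|_2+2u\le Cu$.

We have shown that $\log\mathsf N(\mathcal M_m,Cu)\le Cmu^{-2}\log^2N$ for $u\in[1/N,1]$. For smaller radii, counting supports and using the volume bound gives $\log\mathsf N(\mathcal M_m,u)\le Nm\log(CN/u)$. The first range contributes at most $C\sqrt m\log^2N$ to the integral, and the second at most $C\sqrt m$. ∎
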